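\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\PD}{\operatorname{PD}}
\newcommand{\VPM}{\operatorname{VPM}^\circ}
\newcommand{\Spect}{\operatorname{Spect}^\circ}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmi}{\operatorname{lmi}}
\newcommand{\emb}{\operatorname{emb}}
\newcommand{\eps}{\varepsilon}

\title{Hilbert geometries inside James' bicone:\\ a metric characterization of spectrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
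\maketitle

\begin{abstract}
James' bicone is the set of symmetric matrices with eigenvalues in $(0,1)$.
Karwowski and Nielsen showed that its Hilbert geometry contains that of the probability simplex.
We determine all the Hilbert geometries it contains: a bounded convex domain embeds isometrically in some bicone if and only if it is a spectrahedron, that is, the solution set of a linear matrix inequality.
No regularity is assumed of the map or of the boundary.
The least matrix size of an isometric embedding in the positive-definite cone and the least size of a defining inequality agree within a factor of two.
They are equal for polytopes and for domains with irreducible algebraic boundary.
Isometric embeddings need not be projective, and their derivatives need not define the domain.
The main step is an integrality theorem for the extreme eigenvalues of the derivative, proved by monodromy.
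\end{abstract}

\section{Introduction}

Write $\Sym(n)$ for the real symmetric $n\times n$ matrices, $\PD(n)$ for the open cone of positive-definite ones, and $\prec,\preceq$ for the Loewner order.
For $n\geq2$, the open spectraplex and James' bicone are
\[
\Spect_n=\{X\succ0:\tr X=1\},\qquad \VPM(n)=\{X:0\prec X\prec I\}.
\]
The first consists of the nonsingular real density matrices.
The second parameterizes centered Gaussian distributions~\cite{James}, and its closure is the set of real quantum effects.
Karwowski and Nielsen computed the Hilbert distance of the bicone~\cite{KN25}.
They then proved that on diagonal matrices of trace one it is the Hilbert simplex distance~\cite{KN26}, which is used to embed data in machine learning~\cite{NS}.

This raises the question of how far the generalization goes: \emph{which Hilbert geometries occur isometrically inside a bicone?}
We recall the metric side of the question in \S\ref{sec:hilbert} and the algebraic side in \S\ref{sec:lmi}, and relate the two in \S\ref{sec:bicone}.
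Appendix~\ref{sec:notations} lists the notation.

\subsection{Hilbert geometry: Isometries}\label{sec:hilbert}

A \emph{domain} is a nonempty bounded open convex set $\Omega\subset\R^d$, $d\geq1$.
We identify it with the slice $\{1\}\times\Omega$ of the open cone $C$ that it generates in $V=\R^{d+1}$.
For $x\in C$ and $z\in V$ put
\[
M_x(z)=\min\{\tau:\tau x-z\in\overline C\},\qquad
m_x(z)=\max\{\tau:z-\tau x\in\overline C\}.
\]
The Hilbert distance is $d_\Omega(x,y)=\log(M_x(y)/m_x(y))$.
It is additive along segments, and its Finsler norm is $N_x=M_x-m_x$.
For $z\notin\R x$, we call the boundary rays spanned by $M_x(z)x-z$ and $z-m_x(z)x$ the \emph{endpoints} of $(x,z)$.
They are the two ends of the chord through $x$ in the direction $z$.
On the spectraplex the distance is
\[
d_H(P,P')=\log\frac{\lambda_{\max}(P^{-1}P')}{\lambda_{\min}(P^{-1}P')}.
\]
We use this formula on all of $\PD(n)$, where it ignores positive scalar factors.

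Surjective isometries are well understood.
De la Harpe~\cite{dlH} treated strictly convex domains, Lemmens and Walsh~\cite{LW} polytopes, Moln\'ar~\cite{Molnar} cones of positive operators, and Bosch\'e~\cite{Bosche} symmetric cones.
Walsh~\cite{Walsh} settled the general case: every isometry of a domain onto itself is projective, up to the inversion of a symmetric cone.
These theorems do not cover embeddings into a space of higher dimension.
Every finite subset of a Hilbert geometry embeds in a simplex~\cite[Lemma 3]{NW}, so no single finite configuration obstructs embeddings in all dimensions.

For normed spaces the corresponding question has a known answer.
By a theorem of Godefroy and Kalton~\cite{GK}, a separable Banach space that embeds isometrically in another Banach space also embeds in it by a linear isometry.
In finite dimension it is enough to differentiate at one point.
For Hilbert geometries this recovers only $M_x-m_x$, whereas the domain is described by $M_x$.

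\subsection{Convex algebraic geometry: Spectrahedra}\label{sec:lmi}

A domain is a \emph{spectrahedron} if it is defined by a linear matrix inequality (LMI),
\[
\Omega=\{x: L(x)\succ0\},\qquad L:\R^d\to\Sym(n)\ \text{affine}.
\]
Let $\lmi(\Omega)$ be the least such $n$, with $\lmi(\Omega)=\infty$ if there is none.
Helton and Vinnikov~\cite{HV} characterized planar spectrahedra by an algebraic condition called rigid convexity.
The generalized Lax conjecture asserted the same in every dimension, and a counterexample was announced in 2026~\cite{OAI}.
We give a characterization in every dimension that refers only to the metric space $(\Omega,d_\Omega)$.

\subsection{James' bicone and the spectraplex}\label{sec:bicone}

\begin{definition}[Embedding size]
Let $\emb(\Omega)$ be the least $n$ for which there is a map $f:\Omega\to\Spect_n$ with $d_H(f(x),f(y))=d_\Omega(x,y)$ for all $x,y$. Put $\emb(\Omega)=\infty$ if there is none.
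\end{definition}

\begin{proposition}[Projective embeddings]\label{prop:easy}
There are isometric embeddings $\Spect_n\to\VPM(n)\to\Spect_{2n}$. Moreover $\emb(\Omega)\leq\lmi(\Omega)$.
\end{proposition}
\begin{proof}
The spectraplex is the affine section $\{\tr X=1\}$ of the bicone, and a section inherits its Hilbert distance.
The second embedding is $X\mapsto\frac1n\diag(X,I-X)$, the hat embedding of~\cite{KN26}, whose image is again a section.
If $\Omega=\{L\succ0\}$, then the homogenization of $L$ is positive definite exactly on $C$, because $\Omega$ is bounded.
Hence $M_x(y)$ and $m_x(y)$ are the extreme eigenvalues of $L(x)^{-1}L(y)$, and $L/\tr L$ is isometric.
\end{proof}

Thus bicones and spectraplexes contain the same metric spaces. There are many embeddings besides the projective ones.

\begin{example}[Non-projective embeddings]\label{ex:theta}
If $f$ is isometric, so is $x\mapsto f(x)^{-1}$.
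On the simplex, the nonsmooth map $p\mapsto\diag(p_1,\dots,p_n,\max_ip_i)$ is isometric.
So is
\[
p\longmapsto \diag\big(p_i^{\theta}\,p_j^{\theta-1}\big)_{1\leq i,j\leq n},\qquad 0\leq\theta\leq1.
\]
The largest eigenvalue of its logarithmic derivative is $\theta M_p-(1-\theta)m_p$.
For a triangle and $\theta=\frac12$, the LMI formed from the derivative therefore defines a hexagon.
\end{example}

\subsection{Contributions and paper outline}

We prove the following.
\begin{itemize}
\item A domain embeds isometrically in a bicone if and only if it is a spectrahedron. More precisely, $\emb(\Omega)\leq\lmi(\Omega)\leq2\emb(\Omega)$ for every domain (Theorem~\ref{thm:main}).
\item The two sizes are equal for polytopes and for domains with irreducible algebraic boundary (Theorem~\ref{thm:main}).
\item The fractional weights of Example~\ref{ex:theta} cannot occur along curved parts of the boundary (Theorem~\ref{thm:integral}). This is the main step.
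\item A domain is a spectrahedron if and only if its finite subsets embed, with arbitrarily small error, in one fixed bicone (Corollary~\ref{cor:finite}).
\end{itemize}

Section~\ref{sec:tangent} attaches a matrix pencil to almost every point of an embedded domain.
Section~\ref{sec:limit} lets the point tend to the boundary, and shows that the domain is semialgebraic.
Section~\ref{sec:integral} proves the integrality theorem, and Section~\ref{sec:main} uses it to construct the LMI.
Section~\ref{sec:concl} discusses what remains open.

\section{Isometric embeddings and their tangent pencils}\label{sec:tangent}

\subsection{Preliminaries}

Besides Rademacher's theorem and basic facts on semialgebraic sets, we use the following classical results.
\begin{itemize}
\item (Alexandrov) A finite convex function has a second-order Taylor expansion almost everywhere.
\item (Rellich~\cite[Ch.~II, \S6]{Kato}) The eigenvalues of a symmetric matrix that depends analytically on one real parameter can be labeled so as to be real analytic.
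\item (G\aa rding~\cite{Garding}) Let $g$ be a real homogeneous polynomial with $g(u)\neq0$. If $t\mapsto g(z+tu)$ has only real roots for every real $z$, then its largest root is a convex function of $z$.
\item (Bertini) A general plane section of an irreducible complex projective hypersurface is irreducible.
\end{itemize}

\begin{lemma}[Monodromy of lines through a point]\label{lem:monodromy}
Let $Z\subset\CC^2$ be a reduced algebraic curve, and let $x$ lie outside a suitable proper algebraic subset of $\CC^2$.
Moving a transverse line along loops of lines through $x$ realizes every permutation of its intersection points with $Z$ that preserves each irreducible component.
\end{lemma}
\begin{proof}
First allow loops in the space of all lines.
On each component the monodromy is the full symmetric group~\cite[Ch.~III, \S1]{ACGH}.
By biduality, a general tangent to a nonlinear component is simply tangent and is transverse to the other components.
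A small loop around it gives a single transposition.
The conjugates of these transpositions generate the product of the symmetric groups.
Finally, the lines through $x$ form a general line in the dual plane.
By Zariski's theorem~\cite[Ch.~4, \S1]{Dimca}, every loop in the complement of the discriminant curve can be deformed into such a line.
\end{proof}

\subsection{Tangent pencil and one-sided distance}

From now on, $f:\Omega\to\PD(n)$ is an isometric embedding.
When normalized to have trace one, it is locally Lipschitz.
We are free to multiply it by a positive locally Lipschitz function, and we extend it to $C$ homogeneously with degree one.

\begin{definition}[Tangent pencil]
At a point $x$ where $f$ is differentiable, put
\[
A_x(z)=f(x)^{-1/2}\,df_x(z)\,f(x)^{-1/2},\qquad
\Lambda_x(z)=\lambda_{\max}(A_x(z)),\qquad \lambda_x(z)=\lambda_{\min}(A_x(z)).
\]
\end{definition}

The functions $\Lambda_x$ and $-\lambda_x$ are convex.
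Rescaling $f$ adds the same linear function to $\Lambda_x$ and $\lambda_x$.
Differentiating the isometry condition gives
\begin{equation}\label{eq:spread}
\Lambda_x-\lambda_x=M_x-m_x=N_x.
\end{equation}
We refer to the following consequence as \emph{extremality}: two eigenvalues of $A_x(z)$ that differ by $N_x(z)$ must be $\Lambda_x(z)$ and $\lambda_x(z)$.

\begin{lemma}[One-sided distance]\label{lem:F}
Let $F(x,y)=\log\lambda_{\max}(f(y)^{-1}f(x))$ for $x,y\in\Omega$.
\begin{enumerate}
\item If $y\in[x,z]$, then $F(x,z)=F(x,y)+F(y,z)$.
\item For each segment $[x,z]$ there is a vector $p\neq0$ with $f(y)p=e^{F(y,z)}f(z)p$ for all $y\in[x,z]$.
\item Wherever the derivatives involved exist, $d_xF(x,y)$ is a subgradient of $\Lambda_x|_{\R^d}$ at $x-y$, and $-d_yF(x,y)$ is a subgradient of $\Lambda_y|_{\R^d}$ at $x-y$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $F$ satisfies the triangle inequality, and $F(x,y)+F(y,x)=d_\Omega(x,y)$ is additive along segments. This gives the first claim. It follows that
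\[
f(x)\preceq e^{F(x,y)}f(y)\preceq e^{F(x,z)}f(z).
\]
Choose $p\neq0$ on which the two outer matrices agree. It lies in the kernel of both positive semidefinite differences, which gives the second claim.

For $t\downarrow0$ we have $F(x+tv,y)-F(x,y)\leq F(x+tv,x)=t\Lambda_x(v)+o(t)$, with equality when $v=x-y$.
The same argument applies to $F(x,y-tv)-F(x,y)\leq F(y,y-tv)$.
\end{proof}

\section{Limit pencils at a boundary point}\label{sec:limit}

\begin{definition}[LMI function]
Let $Y$ be a finite-dimensional real vector space.
We call $\psi:Y\to\R$ an \emph{LMI function of size $n$} if $\{(y,t):t>\psi(y)\}=\{L\succ0\}$ for some affine map $L:Y\times\R\to\Sym(n)$.
\end{definition}

Since $L(y,t)\succ0$ for large $t$, such a representation satisfies, for every $y$:
\begin{equation}\label{eq:roots}
\text{the roots of $t\mapsto\det L(y,t)$ are real, and the largest is $\psi(y)$.}
\end{equation}

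\begin{lemma}[Closedness]\label{lem:closed}
A locally uniform limit $\psi$ of LMI functions $\psi_j$ of size $n$ is an LMI function of size $n$.
\end{lemma}
\begin{proof}
Fix a point $z_0$ strictly above the graph of $\psi$.
After a congruence, the pencils satisfy $L_j(z_0)=I$ for large $j$.
They are positive definite on a fixed ball around $z_0$, so their coefficients are bounded.
Let $L$ be a subsequential limit.
If $L(y,t)\succ0$, then $t\geq\psi(y)$, and by openness $t>\psi(y)$.
If $t>\psi(y)$, then $L\succeq0$ near $(y,t)$, and $L(z_0)=I$ gives $L(y,t)\succ0$.
\end{proof}

Fix $e\in C$ and a cone $\mathcal G\subset C$ of full measure at whose points $f$ is differentiable.
Call $u\in\partial C\setminus\{0\}$ \emph{admissible} if the concave function $m_e$ has a second-order expansion at $u$, and $x_T=e+Tu$ belongs to $\mathcal G$ for arbitrarily large $T$.
Since $m_e(z+ce)=m_e(z)+c$, the theorems of Alexandrov and Fubini show that almost every $u$ is admissible.

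For such $u$, the linear form $a=dm_e(u)$ is positive on $C$, with $a(u)=0$ and $a(e)=1$.
Write $\ker a=Y\oplus\R u$. For $y\in Y$,
\[
\kappa(y):=-m_e(u+y)=Q(y)+o(|y|^2),
\]
where $Q$ is a nonnegative quadratic form. For $t>0$ we have $m_e(ce+y+tu)=c-t\kappa(y/t)$. Hence
\begin{equation}\label{eq:boundary}
ce+y+tu\in\partial C\iff c=t\,\kappa(y/t),
\end{equation}
and $e+y+tu\in C$ for large $t$. So there is a finite convex function $\varphi$ on $Y$ with
\[
C\cap\{a=1\}=\{e+y+tu:\ t>\varphi(y)\}.
\]
This epigraph is the domain seen in a chart that sends $u$ to infinity.

\begin{proposition}[Limit pencils]\label{prop:limit}
Locally uniformly in $y\in Y$, as $T\to\infty$,
\begin{equation}\label{eq:limits}
T\big(M_{x_T}(e+y)-1\big)\to Q(y),\qquad -T\,m_{x_T}(e+y)\to\varphi(y),
\end{equation}
and the endpoints of $(x_T,e+y)$ tend to the rays of $u$ and $e+y+\varphi(y)u$.
Along a sequence with $x_T\in\mathcal G$, and for suitable affine functions $l_T$, the functions
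\[
\varphi_+^T(y)=T\big(\Lambda_{x_T}(e+y)-1\big)-l_T(y),\qquad
\varphi_-^T(y)=-T\,\lambda_{x_T}(e+y)+l_T(y)
\]
converge locally uniformly to LMI functions $\varphi_\pm$ of size $n$, and
\begin{equation}\label{eq:sum}
\varphi_++\varphi_-=\varphi+Q.
\end{equation}
\end{proposition}
\begin{proof}
Write $M_{x_T}(e+y)=1+\delta$, so that $\delta e-y+(1+\delta)Tu\in\partial C$. Applying $a$ shows $\delta\geq0$.
By \eqref{eq:boundary}, $\delta(1+\delta)T=Q(y)+o(1)$, and so $T\delta\to Q(y)$.
Next, $-Tm_{x_T}(e+y)$ is the left end of the half-line of those $t$ with $(1+t/T)e+y+tu\in\overline C$.
For large $T$, this half-line contains any given $t>\varphi(y)$ and misses any given $t<\varphi(y)$.
This proves \eqref{eq:limits}, with local uniformity by convexity. The claim on endpoints follows.

Choose $l_T$ so that the convex function $\varphi_+^T$ is nonnegative and vanishes at $0$.
By \eqref{eq:spread} and \eqref{eq:limits}, the sum $S_T=\varphi_+^T+\varphi_-^T$ tends to $\varphi+Q$. Convexity of $\varphi_-^T$ gives
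\[
0\leq\varphi_+^T(y)\leq S_T(y)+S_T(-y)-2S_T(0).
\]
So both families are locally bounded, and a subsequence converges.
Each $\varphi_\pm^T$ is the largest eigenvalue of an affine pencil of size $n$, so Lemma~\ref{lem:closed} applies.
\end{proof}

\begin{corollary}[Semialgebraicity]
The domain $\Omega$ is semialgebraic.
\end{corollary}
\begin{proof}
The function $\varphi=\varphi_++\varphi_--Q$ is semialgebraic, and it determines $C$.
\end{proof}

To obtain an LMI for $\Omega$, we have to remove $Q$ from \eqref{eq:sum}.
The next section shows that, locally, $Q$ cannot be split between the two summands.

\section{Integrality of the extreme eigenvalues}\label{sec:integral}

Assume $d\geq2$. The \emph{algebraic boundary} of $\Omega$ is the Zariski closure of $\partial C$.
Its components are hypersurfaces $\{h_i=0\}$, with $h_i$ homogeneous and irreducible.
Each contains an open piece of $\partial C$, and is therefore also irreducible over $\CC$.
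A point of $\partial C$ is \emph{regular} if the differential of $\prod_ih_i$ does not vanish there.
The remaining points form a semialgebraic set of lower dimension.
The functions $M_x(z)$ and $m_x(z)$ are analytic wherever both endpoints are regular.

In \S\S\ref{sec:algebraic}--\ref{sec:plane} we take $d=2$.
Write points as $x=(s,r)$ and directions as $v=(1,k)$, and let $\ell=(k,b)$ denote the line $r=ks+b$.
Put $\Lambda(x,k)=\Lambda_x(v)$, and likewise for $\lambda,M,m,N$.
A subscript $k$ denotes a derivative at fixed $x$.

Let $Z=\{g=0\}\subset\CC^2$ be a reduced curve with $x\notin Z$. The polynomial
\[
\tau^{\deg g}\,g(x-v/\tau)/g(x)
\]
is monic in $\tau$ and homogeneous in $(\tau,v)$.
We call its roots the \emph{roots of $Z$}.
At fixed $x$ they are $O(1+|k|)$ for $k\in\CC$, and their sum is affine in $k$.
For a general line they are
\[
M_\nu=\frac1{s-\sigma_\nu(\ell)},
\]
where the $\sigma_\nu(\ell)$ are the first coordinates of the points of $\ell\cap Z$.

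Almost every $(x_0,k_0)$ has a neighborhood $W\times J$, a disc times an interval, with the following properties.
The endpoints are regular.
If $Z$ is the union of the one or two components that contain them, then the roots of $Z$ are distinct and analytic on $W\times J$.
Lemma~\ref{lem:monodromy} applies to $Z$ at every point of $W$.
We work in such a neighborhood, where $M$ and $m$ are two of the roots of $Z$.

\subsection{Dependence on the base point}\label{sec:algebraic}

So far $\Lambda$ is only known to be measurable in $x$.

\begin{lemma}[Algebraic dependence]\label{lem:algebraic}
For almost every $x_0\in W$, the map $f$ can be rescaled so that
\begin{equation}\label{eq:expansion}
\Lambda(x,k)=\sum_{j=1}^{q}c_j(x)\,\phi_j(x,k)
\qquad\text{for almost all $x$ near $x_0$ and all $k\in J$.}
\end{equation}
Here the $c_j$ are algebraic functions, holomorphic near $x_0$.
The $\phi_j$ are rational functions of $x,k,M,m$, whose continuations are holomorphic wherever the roots of $Z$ are distinct.
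\end{lemma}
\begin{proof}
\emph{Step 1: a finite-dimensional space.}
Fix $x\in W$ where $f$ is differentiable.
Among the analytic eigenvalue branches of $A_x(1,k)$, some pair differs by $N$ on an uncountable subset of $J$, and hence on all of $J$.
By extremality these branches are $\Lambda(x,\cdot)$ and $\lambda(x,\cdot)$, which are therefore analytic on $J$.

The eigenvalue branches and the roots of $Z$ generate a Galois extension of $\CC(k)$.
Let $\Gamma$ be its group, and let $\Gamma_0$ be the subgroup fixing $M$ and $m$.
For $\gamma\in\Gamma_0$, the eigenvalue branches $\gamma\Lambda$ and $\gamma\lambda$ differ by $N$. So $\gamma\Lambda=\Lambda$ by extremality.
Consequently
\[
P_{ij}=\sum_{\gamma\in\Gamma/\Gamma_0}\gamma(\Lambda M^im^j),\qquad 0\leq i,j<\deg Z,
\]
is a rational function of $k$.
All eigenvalues and roots are $O(1+|k|)$ on $\CC$, so $P_{ij}$ is a polynomial of degree at most $1+i+j$.
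Let $\sum_i\mu_i\tau^i$ be the Lagrange polynomial that equals $1$ at $M$ and $0$ at the other roots of $Z$. Define $\sum_j\mu'_j\tau^j$ in the same way for $m$. Then
\[
\Lambda=\sum_{i,j}\mu_i\,\mu_j'\,P_{ij},
\]
because only the trivial coset contributes.
Thus $\Lambda(x,\cdot)$ lies in the span of the functions $1$, $k$ and $k^{w}\mu_i\mu'_j$ with $0\leq w\leq1+i+j$. These have the form required of the $\phi_j$.

The dimension of this span is maximal for almost every $x_0$.
Fix such a point, and select $\phi_1=1,\phi_2=k,\phi_3,\dots,\phi_q$ forming a basis at $x_0$, and hence at all nearby points.
It remains to determine the coefficients $c_j(x)$.

\emph{Step 2: transport along lines.}
Consider $x=(s,r)$ and $y=(s',r')$ in $W$ with $s>s'$ and slope $k=k(x,y)=(r-r')/(s-s')\in J$. By Lemma~\ref{lem:F}, almost everywhere
\[
\partial_rF(x,y)=\Lambda_k(x,k),\qquad \partial_{r'}F(x,y)=-\Lambda_k(y,k).
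\]
The function $F$ is locally Lipschitz, and $0\leq\Lambda_{kk}\leq N_{kk}$ by convexity.
Equality of the mixed distributional derivatives gives a form of Hamel's equation~\cite{Hamel}:
\begin{equation}\label{eq:hamel}
\Lambda_{kk}\big(x,k(x,y)\big)=\Lambda_{kk}\big(y,k(x,y)\big)\qquad\text{for almost all such pairs.}
\end{equation}

\emph{Step 3: the coefficients.}
Choose $y_0\in W$ to the left of $x_0$ with $k(x_0,y_0)\in J$, and replace $f$ by $e^{-F(\cdot,y_0)}f$.
Now $F(\cdot,y_0)=0$. By Lemma~\ref{lem:F}, for almost every $x$ near $x_0$,
\begin{equation}\label{eq:gauge}
\Lambda\big(x,k(x,y_0)\big)=\Lambda_k\big(x,k(x,y_0)\big)=0.
\end{equation}
The functions $(\phi_j)_{kk}(x_0,\cdot)$, $j\geq3$, are linearly independent.
So there are points $y_3,\dots,y_q\in W$ to the left of $x_0$, with slopes in $J$, for which the matrix with entries $(\phi_j)_{kk}(x,k(x,y_i))$, $i,j\geq3$, is invertible near $x_0$.
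This is an open condition. We may therefore also assume that $f$ is differentiable at each $y_i$, and that \eqref{eq:hamel} holds for $y=y_i$ and almost every $x$ near $x_0$. Then
\[
\sum_{j\geq3}c_j(x)\,(\phi_j)_{kk}\big(x,k(x,y_i)\big)=\Lambda_{kk}\big(y_i,k(x,y_i)\big),\qquad 3\leq i\leq q.
\]
The matrix and the right side are algebraic and analytic in $x$. Hence so are $c_3,\dots,c_q$, after modification on a null set.
By \eqref{eq:gauge}, the same holds for $c_1$ and $c_2$.
\end{proof}

We now let $\Lambda$ denote the right side of \eqref{eq:expansion}, and put $\lambda=\Lambda-N$.
Continuation in $k$ along a loop that permutes the roots of $Z$ by $\pi$ gives branches $\Lambda^\pi$ and $\lambda^\pi$. They have three properties.
\begin{enumerate}
\item[(i)] They depend only on where $\pi$ sends $M$ and $m$.
\item[(ii)] For almost every real $x$ near $x_0$, they are eigenvalues of $A_x(1,k)$.
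\item[(iii)] The function $\Lambda^\pi_{kk}$ is constant along each line, by continuation of \eqref{eq:hamel}.
\end{enumerate}

\subsection{Integer residues}

The next lemma is the source of integrality.
It uses the symmetry of the matrix $f(x)$ at the point where two chords cross.

\begin{lemma}[Integer residues]\label{lem:residues}
On some nonempty open set of pairs $(x,k)$ near $(x_0,k_0)$, every difference $\Lambda-\Lambda^\pi$ is a linear combination, with constant integer coefficients, of the roots of an algebraic curve.
\end{lemma}
\begin{proof}
\emph{Step 1: crossing chords.}
Translate so that $x_0=0$. For $\ell=(k,b)$ near $\ell_0=(k_0,0)$ and $s$ in a fixed small interval around $0$, put
\[
\rho(s,\ell)=\exp\int_0^s\Lambda\big((t,kt+b),k\big)\,dt.
\]
By additivity, $F$ is the integral of $\Lambda$ along almost every such line, and by continuity along all of them.
Lemma~\ref{lem:F} therefore provides unit vectors $p(\ell)$ with
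\begin{equation}\label{eq:eigen}
f(s,ks+b)\,p(\ell)=\rho(s,\ell)\,\hat p(\ell),\qquad\text{where }\hat p(\ell)=f(0,b)\,p(\ell).
\end{equation}
We do not assume that $p(\ell)$ is continuous in $\ell$.

Cover the unit sphere by finitely many small closed caps.
For each cap, the lines for which \eqref{eq:eigen} has a solution in that cap form a closed set. One of these sets has an interior point.
After moving $(x_0,k_0)$ slightly, we may thus assume that $\hat p(\ell)\cdot p(\ell')>0$ for all real $\ell,\ell'$ near $\ell_0$.

Suppose that $\ell$ and $\ell'$ cross at a point $x$ with small first coordinate $s$.
Computing $p(\ell)^\top f(x)\,p(\ell')$ in two ways from \eqref{eq:eigen} gives
\begin{equation}\label{eq:cross}
p(\ell)\cdot\hat p(\ell')=R(\ell,\ell')\;\hat p(\ell)\cdot p(\ell'),
\qquad R(\ell,\ell')=\frac{\rho(s,\ell)}{\rho(s,\ell')}.
\end{equation}

\emph{Step 2: holomorphic replacements for $p$ and $\hat p$.}
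Fix $\pi$ and real slopes $k_1<k_0<k_2$ near $k_0$.
Let $D_1\subset\CC$ be a thin neighborhood of $[k_1,k_0]$ whose closure avoids $k_2$.
Take a path that runs from $k_2$ to $k_0$ and then around a loop inducing $\pi$.
Let $D_2$ be a thin simply connected strip immersed in $\CC$ along this path, at positive distance from $k_1$ and from the slopes where roots of $Z$ collide.
Put $U_i=D_i\times\{b\in\CC:|b|<\delta\}$.
For small $\delta$ and $s$, the function $\rho$ continues to a nonvanishing holomorphic function $\rho_i(s,\cdot)$ on $U_i$.

Let $B_i\subset U_i$ be a small complex ball around $(k_i,0)$.
Two lines cross at $s=(b'-b)/(k-k')$. So, after decreasing $\delta$, the function $R$ is holomorphic on $B_1\times U_2$ and on $U_1\times B_2$.

We use a consequence of Cramer's rule.
Consider any family of homogeneous linear equations in finitely many unknowns, with coefficients holomorphic on a connected manifold.
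Its rank is maximal outside a proper analytic subset.
At a point of maximal rank, every solution extends to a holomorphic solution on the whole manifold: solve using a maximal nonzero minor, and clear the denominator.

Apply this on $U_2$, with parameter $\ell'$, to the equations in $(\beta,\hat\beta)\in\CC^{2n}$
\[
p(\ell)\cdot\hat\beta=R(\ell,\ell')\;\hat p(\ell)\cdot\beta\qquad(\ell\in B_1\text{ real}),
\]
where the dot product is bilinear.
Choose a real point $\ell'_*\in B_2$ of maximal rank.
By \eqref{eq:cross}, the pair $(p(\ell'_*),\hat p(\ell'_*))$ is a solution there. Extend it to $(\beta(\ell'),\hat\beta(\ell'))$.

Apply it again on $U_1$, with parameter $\ell$, to the equations in $(\alpha,\hat\alpha)$
\[
\alpha\cdot\hat\beta(\ell')=R(\ell,\ell')\;\hat\alpha\cdot\beta(\ell')\qquad(\ell'\in B_2).
\]
At a real point $\ell_*\in B_1$ of maximal rank, $(p(\ell_*),\hat p(\ell_*))$ is a solution. Extend it to $(\alpha(\ell),\hat\alpha(\ell))$.

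The functions $G=\alpha\cdot\hat\beta$ and $H=\hat\alpha\cdot\beta$ are holomorphic on all of $U_1\times U_2$, and $H(\ell_*,\ell'_*)>0$.
For lines $\ell=(k,r-ks)$ and $\ell'=(k',r-k's)$ through a common point $(s,r)$ near $0$,
\begin{equation}\label{eq:GH}
\rho_2(s,\ell')\,G(\ell,\ell')=\rho_1(s,\ell)\,H(\ell,\ell').
\end{equation}
This holds for $(k,k')$ near $(k_1,k_2)$ by construction, and hence on $D_1\times D_2$.

\emph{Step 3: letting the lines coincide.}
Take $\ell$ near $\ell_0$. Take $\ell'=\ell+\eta(1,-s)$ at the far end of $D_2$, where $\rho_2$ is the exponential of the integral of $\Lambda^\pi$.
These two lines cross at first coordinate $s$.
Expand $G(\ell,\ell')$ and $H(\ell,\ell')$ in powers of $\eta$.
The coefficients $G_j(\ell,s)$ and $H_j(\ell,s)$ are \emph{polynomials} in $s$.
For the least $j$ with $H_j\not\equiv0$, equation \eqref{eq:GH} gives
\[
\frac{\rho_1(s,\ell)}{\rho_2(s,\ell)}=\frac{G_j(\ell,s)}{H_j(\ell,s)}.
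\]
Take the logarithmic derivative in $s$. Near any $\ell$ outside a proper analytic subset, we obtain
\begin{equation}\label{eq:partial}
\Lambda-\Lambda^\pi=\sum_\nu\frac{n_\nu}{s-\sigma_\nu(\ell)},
\end{equation}
with nonzero integers $n_\nu$ and distinct holomorphic functions $\sigma_\nu$.

\emph{Step 4: the poles lie on curves.}
The left side of \eqref{eq:partial} is algebraic in $(s,k,b)$, so each pole $\sigma=\sigma_\nu$ is algebraic in $(k,b)$.
In these variables, the derivative in $k$ at fixed $x$ is $\mathcal D=\partial_k-s\,\partial_b$.
By (iii), $\mathcal D^2(\Lambda-\Lambda^\pi)$ does not depend on $s$.
Its coefficient of $(s-\sigma)^{-3}$ is $2n_\nu(\partial_k\sigma-\sigma\,\partial_b\sigma)^2$. Hence
\[
\partial_k\sigma-\sigma\,\partial_b\sigma=0,
\]
an equation familiar from converses of Abel's theorem.
Its left side is the Jacobian of the algebraic map $(k,b)\mapsto(\sigma,k\sigma+b)$, so the image of this map lies in an algebraic curve.
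Thus $1/(s-\sigma)$ is a root of that curve.
There are finitely many $\pi$, so one open set serves for all of them.
\end{proof}

\subsection{Integrality in the plane}\label{sec:plane}

\begin{proposition}[Planar integrality]\label{prop:plane}
Let $d=2$. For almost every $(x,k)$ there are $\eps,\eps'\in\{0,1\}$ with
\[
\Lambda_{kk}=\eps M_{kk}-\eps' m_{kk},
\]
and with $\eps+\eps'=1$ if both endpoints lie on the same component.
\end{proposition}
\begin{proof}
Rescaling $f$ does not change $\Lambda_{kk}$.
By analyticity, it is enough to prove the identity, with constant $\eps,\eps'$, on a nonempty open subset of each neighborhood given by Lemma~\ref{lem:algebraic}.

Let $\bar\Lambda$ be the mean of the branches $\Lambda^\pi$.
It is single-valued in $k$, and it is $O(1+|k|)$ by (ii). So it is affine in $k$.
Averaging Lemma~\ref{lem:residues} gives
\[
\Lambda=\bar\Lambda+\sum_\nu w_\nu M_\nu,
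\]
where the $w_\nu$ are rational constants and the $M_\nu$ are all the roots of some curve $\tilde Z\supset Z$.

Apply Lemma~\ref{lem:monodromy} to $\tilde Z$ at a general real point.
For any two roots $M_\nu,M_{\nu'}$ of the same component, some loop induces their transposition $\pi$. Continuation along it gives
\[
\Lambda-\Lambda^\pi=(w_\nu-w_{\nu'})(M_\nu-M_{\nu'}).
\]
Comparing residues in $s$ with \eqref{eq:partial} shows that $w_\nu-w_{\nu'}$ is an integer.
By (i), it is zero unless one of the two roots is $M$ or $m$.

The sum of the roots of a component is affine in $k$, so on each component we may subtract a constant from the weights.
Subtract the weight of a root other than $M,m$ if the component has one, and otherwise the weight of any of its roots.
We obtain integers $\eps,\eps'$ and a function $l$, affine in $k$, with
\begin{equation}\label{eq:types}
\Lambda=\eps M-\eps'm+l,\qquad \lambda=(\eps-1)M+(1-\eps')m+l.
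\end{equation}

Suppose that $M$ and $m$ belong to the same component, and let $\pi$ exchange them.
Then $\lambda^\pi-\Lambda^\pi=N$, so $\Lambda^\pi=\lambda$ by (ii) and extremality.
By \eqref{eq:types}, this says that $\eps+\eps'=1$.

Suppose that the component of $M$ has a root $M_\nu$ other than $M,m$.
Let $\pi$ exchange $M$ with $M_\nu$, and put $\delta=M_\nu-M\neq0$.
The eigenvalues $\Lambda^\pi=\Lambda+\eps\delta$ and $\lambda^\pi=\lambda+(\eps-1)\delta$ lie in $[\lambda,\Lambda]$.
So $\delta$ is real and $\eps\delta\leq0\leq(\eps-1)\delta$. This forces $\delta<0$ and $\eps\in\{0,1\}$.
The same argument applies to $m$ and $\eps'$.

A component with no root other than $M,m$ is either a line, whose weight is now $0$, or a conic containing both endpoints.
In the latter case one of $\eps,\eps'$ is $0$ and their sum is $1$.
\end{proof}

\subsection{Integrality in every dimension}

\begin{theorem}[Integrality]\label{thm:integral}
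Let $d\geq2$. For almost every $x\in C$ the following holds.
Let $\mathcal V\subset V\setminus\R x$ be a connected open set such that both endpoints of $(x,z)$ are regular for all $z\in\mathcal V$.
Then there are $\eps,\eps'\in\{0,1\}$ such that
\[
\Lambda_x-\eps M_x+\eps'm_x\quad\text{is linear on }\mathcal V,
\]
and $\eps+\eps'=1$ if both endpoints lie on the same component.
\end{theorem}
\begin{proof}
The restriction of $f$ to a plane section of $\Omega$ is an isometric embedding of that section.
By Bertini's theorem, almost every plane meets each component in an irreducible curve.
By Proposition~\ref{prop:plane} and Fubini's theorem, for almost every $(x,z,w)$ we have
\[
D^2\big(\Lambda_x-\eps M_x+\eps'm_x\big)(z)[w,w]=0
\]
for one of the pairs $(\eps,\eps')$ allowed in the statement.
(Adding $cx$ to $z$ adds $c$ to each of $\Lambda_x,M_x,m_x$, so we may pass from $\R^d$ to $V$.)

Fix $x$ for which this holds for almost all $(z,w)$.
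The semialgebraic function $\Lambda_x$ is analytic on some ball in $\mathcal V$.
On that ball, one pair $(\eps,\eps')$ serves for a set of $(z,w)$ of positive measure, and hence for all.
So $\Lambda_x$ agrees on the ball with $\Phi=\eps M_x-\eps'm_x+l$, where $l$ is linear by homogeneity.
The analytic functions $\Phi$ and $\Phi-N_x$ are roots of the characteristic polynomial of $A_x$ on the ball, and therefore on all of $\mathcal V$.
Extremality gives $\Phi=\Lambda_x$ on $\mathcal V$.
\end{proof}

\section{From isometric embeddings to linear matrix inequalities}\label{sec:main}

\subsection{Polytopes}

\begin{proposition}[Counting facets]\label{prop:polytope}
If $\Omega$ is a polytope with $q$ facets, then $q\leq n$.
\end{proposition}
\begin{proof}
Let $a_1,\dots,a_q$ be the linear forms defining the facets of $C$.
Take $x$ close to a relative interior point of the first facet.
For each $i\geq2$, some chord through $x$ joins the relative interiors of facets $1$ and $i$.
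We may assume that $f$ is differentiable at $x$.
We may also assume that $x$ is not a critical point of any of the finitely many nonconstant functions $\prod_{i\in S}(a_1/a_i)^{\pm1}$, where $\emptyset\neq S\subset\{2,\dots,q\}$.

For each $i\geq2$, there is an open set on which $N_x$ is the linear form $\xi_i=a_1/a_1(x)-a_i/a_i(x)$.
On a ball in this set, the convex functions $\Lambda_x$ and $-\lambda_x$ have a linear sum, so both are linear.
Thus $\xi_i$ is the difference of two linear forms that are eigenvalues of $A_x(z)$ for all $z$.
There are at most $n$ such forms. Take them as the vertices of a graph, with one edge for each $i\geq2$.
A cycle would give $\sum_{i\in S}\pm\xi_i=0$, which our choice of $x$ excludes, since $\xi_i=d\log(a_1/a_i)(x)$.
So the graph is a forest, and $q-1\leq n-1$.
\end{proof}

\subsection{Domains with a curved boundary component}

Suppose that $\Omega$ is not a polytope. Then $d\geq2$, and some component $\{h=0\}$ is not a hyperplane.
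The regular points of $\partial C$ on this component with $Q\neq0$ form a nonempty open subset of $\partial C$.
Let $\mathcal G$ be the set of points satisfying Theorem~\ref{thm:integral}, and choose an admissible $u$ in that open subset.
Let $\varphi_\pm$ be given by Proposition~\ref{prop:limit}, with pencils $L_\pm$. Put $\psi_\pm=\varphi_\pm-Q$, so that
\begin{equation}\label{eq:psi}
\varphi=\varphi_-+\psi_+=\varphi_++\psi_-.
\end{equation}

Let $Y_0\subset Y$ be the dense open set of $y$ for which $e+y+\varphi(y)u$ is regular.
For a small ball $B$ around a point of $Y_0$ and for large $T$, Theorem~\ref{thm:integral} applies at $x_T$ on a neighborhood of $e+B$.
Pass to a subsequence on which $(\eps,\eps')$ is constant, and use \eqref{eq:limits}. On $B$ we get
\begin{equation}\label{eq:local}
\varphi_+=\eps Q+\eps'\varphi+l,\qquad \varphi_-=(1-\eps)Q+(1-\eps')\varphi-l,
\end{equation}
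with $l$ affine and $\eps,\eps'\in\{0,1\}$.
Moreover $\eps+\eps'=1$ if the boundary points over $B$ lie on $\{h=0\}$.

\begin{lemma}[Convex minorants]\label{lem:minorant}
Every convex function $\zeta:Y\to\R$ with $\zeta\leq\psi_+$, or with $\zeta\leq\psi_-$, is affine.
\end{lemma}
\begin{proof}
Consider a line $y(r)=y_0+rw$ with $Q(w)>0$.
Substitute $c=1$, $y=y(r)$, $t=r^2\omega$ and $\eta=1/r$ in \eqref{eq:boundary}. The equation becomes
\[
\omega\,\eta^{-2}\,\kappa\big((\eta w+\eta^2y_0)/\omega\big)=1.
\]
Since $u$ is regular, $\kappa$ is analytic near $0$.
So the left side is analytic near $(\eta,\omega)=(0,Q(w))$, and it equals $Q(w)/\omega$ at $\eta=0$.
The implicit function theorem gives an analytic function $\omega$ with
\[
\varphi(y(r))=r^2\omega(1/r)=Q(w)r^2+\omega'(0)\,r+O(1)
\]
for large $r$ of either sign.
The corresponding boundary rays tend to that of $u$, so they are regular and lie on $\{h=0\}$.

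By \eqref{eq:local}, after possibly exchanging the labels $\pm$, we have $\varphi_+=Q+l$ and $\varphi_-=\varphi-l$ on some interval of large $r$.
The identities
\[
\det L_+\big(y,Q(y)+l(y)\big)=0,\qquad \det L_-\big(y,\varphi(y)-l(y)\big)=0,\qquad y=y(r),
\]
are meromorphic in $1/r$, so they hold for all large $|r|$.
By \eqref{eq:roots}, $\varphi_+\geq Q+l$ and $\varphi_-\geq\varphi-l$ there.
By \eqref{eq:sum}, both are equalities.
It follows that $\psi_\pm(y(r))+\psi_\pm(y(-r))$ is bounded for both signs.

The convex function $\zeta(y(r))+\zeta(y(-r))$ is thus bounded above, and so it is constant.
Hence $\zeta$ is affine on this line.
Lines with $Q(w)>0$ are dense, so $\zeta$ is affine.
\end{proof}

\begin{lemma}[Local cancellation of $Q$]\label{lem:cancel}
Every point of $Y_0$ has a neighborhood on which $\psi_+$ or $\psi_-$ is affine.
\end{lemma}
\begin{proof}
This is immediate from \eqref{eq:local} if $\eps+\eps'=1$.
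Otherwise, by symmetry, we may assume that $\psi_+=\varphi+l$ on $B$.
The boundary points over $B$ then lie on a component $\{h'=0\}$ different from $\{h=0\}$, and $h'(u)\neq0$ because $u$ is regular.

The polynomial $\det L_+(y,t+Q(y)+l(y))$ vanishes on the graph of $\varphi$ over $B$.
It is therefore divisible by the irreducible polynomial $h'(e+y+tu)$.
By \eqref{eq:roots}, for every $y\in Y$ the roots of $t\mapsto h'(e+y+tu)$ are real and at most $\psi_+(y)-l(y)$.
By homogeneity and continuity, $t\mapsto h'(z+tu)$ has only real roots for every $z\in V$.
So the largest root is convex in $y$ by G\aa rding's theorem, and it is affine by Lemma~\ref{lem:minorant}.
Since $h'$ is irreducible, it is linear. Hence $\varphi$ and $\psi_+$ are affine on $B$.
\end{proof}

\begin{proposition}[Construction of the LMI]\label{prop:curved}
If $\Omega$ is not a polytope, then $\lmi(\Omega)\leq2n$. If moreover its algebraic boundary is irreducible, then $\lmi(\Omega)\leq n$.
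\end{proposition}
\begin{proof}
Suppose that $\psi_+$ equals an affine function $l$ on a nonempty open set.
Then $\det L_+(y,Q(y)+l(y))$ vanishes identically, so $\psi_+\geq l$ everywhere by \eqref{eq:roots}.
If $l'$ is a second such function, then $\max(l,l')$ is affine by Lemma~\ref{lem:minorant}.
It agrees with each of $l,l'$ on an open set, so $l=l'$.
Call this function $l_+$ if it exists, and define $l_-$ from $\psi_-$ in the same way.

By \eqref{eq:psi}, $\varphi\geq\varphi_-+l_+$ and $\varphi\geq\varphi_++l_-$.
By Lemma~\ref{lem:cancel}, one of these is an equality at each point of the dense set $Y_0$. Hence
\begin{equation}\label{eq:max}
\varphi=\max(\varphi_-+l_+,\ \varphi_++l_-),
\end{equation}
where an undefined term is omitted.
Taking the direct sum of the two pencils shows that $\varphi$ is an LMI function of size at most $2n$.

Suppose that $\{h=0\}$ is the only component, and that, say, $l_+$ exists.
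Then $h(e+y+tu)$ divides $\det L_-(y,t-l_+(y))$.
As $h$ vanishes on the whole graph of $\varphi$, property \eqref{eq:roots} gives $\varphi_-\geq\varphi-l_+$.
So $\varphi=\varphi_-+l_+$ has size $n$.

In either case, homogenizing the pencil gives an open cone $C'$, defined by an LMI of the stated size, with $C=C'\cap\{a>0\}$.
If $C'$ met $\ker a$, then $\overline C\cap\ker a$ would be a facet containing $u$.
The hyperplane $\ker a$ would then be a second component through the regular point $u$, which is impossible.
So $C'=C$.
\end{proof}

\subsection{The characterization}

\begin{theorem}[Metric characterization of spectrahedra]\label{thm:main}
For a nonempty bounded open convex set $\Omega\subset\R^d$, the following are equivalent:
\begin{enumerate}
\item $(\Omega,d_\Omega)$ embeds isometrically in $\VPM(n)$ for some $n$;
\item $(\Omega,d_\Omega)$ embeds isometrically in $\Spect_n$ for some $n$;
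\item $\Omega$ is a spectrahedron.
\end{enumerate}
Moreover,
\[
\emb(\Omega)\leq\lmi(\Omega)\leq2\emb(\Omega),
\]
and $\emb(\Omega)=\lmi(\Omega)$ if $\Omega$ is a polytope or is semialgebraic with irreducible algebraic boundary.
\end{theorem}
\begin{proof}
Combine Propositions~\ref{prop:easy}, \ref{prop:polytope} and~\ref{prop:curved}, noting that a polytope with $q$ facets has a diagonal LMI of size $q$.
\end{proof}

\begin{corollary}[Finite criterion]\label{cor:finite}
A domain $\Omega$ is a spectrahedron if and only if there is an $n$ with the following property.
For every finite $S\subset\Omega$ and every $\delta>0$, some map $S\to\VPM(n)$ changes all Hilbert distances by at most $\delta$.
In that case $\lmi(\Omega)\leq4n$.
\end{corollary}
\begin{proof}
Necessity follows from Proposition~\ref{prop:easy}.
For sufficiency, exhaust a countable dense subset of $\Omega$ by finite sets, let $\delta\to0$, and regard the maps as taking values in $\Spect_{2n}$.
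Congruences act transitively and isometrically there, so we may fix the image of one point.
Closed balls are compact, so a diagonal subsequence converges to an isometric embedding of the dense subset.
It extends to $\Omega$ by completeness, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{example}
The domain $\{x_1^4+x_2^4<1\}$ is a projection of a spectrahedron, but it is not a spectrahedron~\cite{HV}. Its Hilbert geometry therefore embeds in no bicone.
The same conclusion applies to bounded cross-sections of nonspectrahedral hyperbolicity cones, as in~\cite{OAI}.
The unit ball of $\ell_1^d$ does embed, but only in bicones of size at least $2^{d-1}$.
\end{example}

\begin{table}[h]
\centering
\begin{tabular}{l|c}
Domain $\Omega$ & $\emb(\Omega)$\\ \hline
Polytope with $q$ facets & $q$\\
Spectrahedron with irreducible algebraic boundary & $\lmi(\Omega)$\\
Any spectrahedron & between $\frac12\lmi(\Omega)$ and $\lmi(\Omega)$\\
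Any other domain & $\infty$
\end{tabular}
\caption{Least size of a spectraplex containing $(\Omega,d_\Omega)$ isometrically. The least size of a bicone lies between $\frac12\emb(\Omega)$ and $\emb(\Omega)$.}
\end{table}

\section{Summary and discussion}\label{sec:concl}

The Hilbert geometries inside James' bicones are exactly those of spectrahedra. The simplex of~\cite{KN26} is the diagonal case.
Allowing arbitrary maps in place of projective ones adds no new domain, and it saves at most a factor of two in matrix size.
Every lower bound on the size of LMI descriptions is thus also a lower bound for isometric embeddings, up to that factor.
Conversely, any isometric embedding, however irregular, proves that an LMI description exists.

We leave three questions open.
The factor two comes only from the two terms in \eqref{eq:max}, and we know no domain with $\emb(\Omega)<\lmi(\Omega)$.
Next, the proof uses the exact normalization of the distance.
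The map $L\otimes L^{-1}$ embeds $(\Omega,2d_\Omega)$ for a spectrahedron $\{L\succ0\}$, and we do not know whether other domains embed after rescaling.
Finally, Corollary~\ref{cor:finite} rests on compactness.
An effective version would bound the number of points and the precision needed to refute an LMI description of a given size.

\appendix
\section{Notations}\label{sec:notations}
\begin{center}
\begin{tabular}{ll}
Symbol & Meaning\\ \hline
$\Omega\subset\R^d$, $C\subset V$ & Domain and the open cone over it\\
$M_x,m_x,N_x$ & Upper and lower ratios, and the Hilbert norm $M_x-m_x$\\
$\lmi(\Omega),\emb(\Omega)$ & Least size of an LMI, and of an isometric embedding\\
$f$, $F$ & Isometric embedding and its one-sided distance\\
$A_x$, $\Lambda_x$, $\lambda_x$ & Tangent pencil and its extreme eigenvalues\\
$M_\nu$, $\Lambda^\pi$ & Roots of a plane curve, and continuations of $\Lambda$\\
$\varphi$, $Q$ & Boundary graph with $u$ at infinity, and curvature form at $u$\\
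$\varphi_\pm$, $L_\pm$, $\psi_\pm$ & Limit LMI functions, their pencils, and $\varphi_\pm-Q$
\end{tabular}
\end{center}

\end{document}
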